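# A Short Proof of the Regret Bound for Reinforcement Learning with Vectorial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent moves through an unknown communicating Markov Decision Process and is paid a concave function of her average vector of outcomes. Cheung (2019) showed that the algorithm TFW-UCRL2 has regret $\tilde O(1/\sqrt T)$ for this problem. We give a short proof of that theorem, for the same algorithm, every gradient threshold, and the same dependence on all parameters. The main step is a deterministic inequality: however time is cut into episodes, the square roots of the episodes' gradient drifts sum to $O(\sqrt T)$. This one inequality bounds both the cost of stale gradients and the cost of switching policies. Beyond textbook facts, the proof uses only two inequalities of Hoeffding.

## 1 Introduction

In the Complex-Objective Online MDP (CO-OMDP) problem, each action produces a vector, and performance is a concave function of the average vector along a single trajectory. Balancing the coordinates may require several stationary policies, and each change of policy may force a costly trip across the state space. Cheung's algorithm TFW-UCRL2 [5] freezes the gradient of the objective, and runs an optimistic policy for the resulting scalar reward. It replans when a visit count doubles, or when the accumulated drift $\Psi$ of the gradient exceeds a threshold $Q$.

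The main theorem of [5] bounds the regret for every $Q>0$. Its proof starts from a second-order Frank-Wolfe recursion, and splits the regret into five error terms through a dual pair of linear programs. It counts episodes by solving a nonlinear recurrence for their start times. In total it proves ten auxiliary statements and imports five more, including three from the analysis of UCRL2 [10] and the empirical Bernstein inequality.

We shorten the argument in three ways.

- **One inequality handles the threshold.** The drifts $\Psi_m$ of the episodes satisfy $\sum_m\sqrt{\Psi_m}=O(\sqrt T)$, whatever rule ends the episodes. Both $Q$-dependent terms of the theorem follow at once, with no recurrence to solve.
- **Concavity alone linearizes the regret.** We take the gradient *after* each step. No second-order expansion is needed, and the resulting error is exactly what the algorithm's counter $\Psi$ measures.
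- **One Bellman inequality handles the MDP.** It gives both optimism and the range of the bias. The regret then obeys a single one-step inequality with a single martingale, which we sum.

No lemma of [5] or [10] is assumed.

**Related Literature.** The model, algorithm and theorem are due to Cheung [5]. The longer version [6] extends the framework to other objectives, and these two papers contain the only earlier proofs that we know. The estimate (9) on how fast gradients move is also from [5]. What we believe to be new is the square-root inequality of Lemma 4.3 and its use for both costs of the threshold.

Agrawal and Devanur [2] combined Frank-Wolfe with optimism in bandits. Our linearization is a direct form of the be-the-leader argument of Kalai and Vempala [11]. Abernethy and Wang [1] interpreted Frank-Wolfe as follow-the-leader, and Zahavy et al. [13] applied this view to convex MDPs, where the guarantee concerns a mixture of policies rather than the realized trajectory.

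Optimistic planning, bounding the bias by the diameter, and telescoping the bias within an episode are ideas from Jaksch et al. [10]. Proposition 4.2 is a compact rendering of their planning argument. The factor $\sqrt\Gamma$ is obtained as in Fruit et al. [7, 8] and in [5]. Termination of the planning routine is studied in [10, 3, 4], and we include a direct proof for completeness.

## 2 Problem Definition of CO-OMDP

An instance has a set $\mathcal S$ of $S$ states, a starting state $s_1$, and a finite action set $\mathcal A_s$ at each state. There are $SA$ state-action pairs in total. The pair $(s,a)$ has a transition law $p(\cdot|s,a)$, supported on at most $\Gamma$ states, and a random outcome in $[0,1]^K$ with mean $v(s,a)$. The agent knows neither $p$ nor $v$.

**Dynamics.** At time $t$ the agent sees $s_t$, picks $a_t$, and observes an outcome $V_t$ and a new state $s_{t+1}$. Given the past, the joint law of $(V_t,s_{t+1})$ depends only on $(s_t,a_t)$. Its components may be dependent. Write $\bar V_{1:t}=\frac1t\sum_{i\le t}V_i$ and $\bar V_{1:0}=0$.

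**Objective.** Fix $L_0\ge0$, real numbers $L_1,\dots,L_K$, and a nonempty compact convex set $U\subseteq[0,1]^K$. The agent wants $g(\bar V_{1:T})$ to be large, where
$$g(w)=\frac1K\Big[\sum_{k=1}^K L_kw_k-\frac{L_0}2\min_{u\in U}\|w-u\|_2^2\Big].$$
Put $\bar L=L_0+\max_{k\ge1}|L_k|$, and let $\Pi_U$ be the projection onto $U$. Half the squared distance to $U$ is convex, and its gradient $w-\Pi_U(w)$ is 1-Lipschitz [12]. Hence $g$ is concave, and on $[0,1]^K$,
$$\|\nabla g(w)\|_1\le\bar L,\qquad \|\nabla g(w)-\nabla g(w')\|_2\le\frac{L_0}K\|w-w'\|_2. \tag{1}$$
We use nothing else about $g$.

**Reachability.** We make the same assumption as [5].

**Assumption 2.1.** *The instance has finite diameter $D$. In particular, for all $s,s'$, some stationary policy leads from $s$ to $s'$ in expected time at most $D$.*

**Offline Benchmark and Regret.** Consider the probability distributions $x$ on state-action pairs that satisfy
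$$\sum_a x(s',a)=\sum_{s,a}p(s'|s,a)\,x(s,a)\qquad\text{for all }s'. \tag{2}$$
Among them, let $x^*$ maximize $g(\sum_{s,a}x(s,a)v(s,a))$, and put $v^*=\sum_{s,a}x^*(s,a)v(s,a)$. The regret is
$$\mathrm{Reg}(T)=g(v^*)-g(\bar V_{1:T}).$$

## 3 Challenges of the Analysis, and Algorithm TFW-UCRL2

**Challenges.** A long episode is costly because its gradient goes stale. Many short episodes are costly because each restart can lose $\bar LD$. The episode lengths are random and are governed by two interacting tests, so they are awkward to track. Our analysis avoids tracking them.

**TFW-UCRL2.** We restate the algorithm of [5]. Its inputs are $\delta\in(0,1)$ and $Q>0$. Let $\theta_t=\nabla g(\bar V_{1:t-1})$, and let $\tau(m)$ be the first time step of episode $m$. Let $N_m(s,a)$ count the visits to $(s,a)$ before $\tau(m)$, and put $N_m^+=\max\{1,N_m\}$. The empirical means from these visits are $\hat v_m(s,a)$ and $\hat p_m(\cdot|s,a)$, both zero for an unvisited pair. Define
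$$\mathrm{rad}(y,n,\lambda)=\sqrt{\frac{2y\lambda}{n}}+\frac{3\lambda}{n},\qquad \lambda_J(\tau)=\log\frac{12JSA\tau^2}{\delta}.$$
With the argument $(s,a)$ suppressed, and $\Delta^{\mathcal S}$ the probability simplex, the confidence regions are
$$H^v_m=\big\{w\in[0,1]^K:\ |w_k-\hat v_{m,k}|\le \mathrm{rad}(\hat v_{m,k},N_m^+,\lambda_K(\tau(m)))\ \ \forall k\big\},$$
$$H^p_m=\big\{q\in\Delta^{\mathcal S}:\ |q(s')-\hat p_m(s')|\le \mathrm{rad}(\hat p_m(s'),N_m^+,\lambda_S(\tau(m)))\ \ \forall s'\big\}.$$

**Extended Value Iteration (EVI).** Episode $m$ plans with
$$\tilde r(s,a)=\max_{w\in H^v_m(s,a)}\theta_{\tau(m)}^\top w,\qquad (\mathcal Lu)(s)=\max_{a\in\mathcal A_s}\Big\{\tilde r(s,a)+\max_{q\in H^p_m(s,a)}q^\top u\Big\}.$$
Write $\mathrm{sp}(u)=\max u-\min u$. EVI computes $u_0=0$, $u_{i+1}=\mathcal Lu_i$, and stops at the first $i$ with $\mathrm{sp}(u_{i+1}-u_i)\le1/\sqrt{\tau(m)}$. It always stops (Appendix A.1). It returns a policy $\tilde\pi_m$ that attains the maxima in $\mathcal Lu_i$.

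> **Algorithm 1** (TFW-UCRL2 [5]). Set $t=1$. For $m=1,2,\dots$:
>
> 1. Set $\tau(m)=t$, $\Psi=0$ and $\nu\equiv0$. Compute $\tilde\pi_m$ by EVI.
> 2. While $\Psi\le Q$ (*drift test*) and $\nu(s_t,\tilde\pi_m(s_t))<N_m^+(s_t,\tilde\pi_m(s_t))$ (*count test*):
>    - Play $a_t=\tilde\pi_m(s_t)$, and observe $V_t$ and $s_{t+1}$.
>    - Add $\|\theta_{t+1}-\theta_{\tau(m)}\|_2$ to $\Psi$.
>    - Increase $\nu(s_t,a_t)$ by one, and then $t$ by one.

**Main Results.** We prove Theorem 3.1 of [5] with explicit constants. Let $\ell=\log(12(K+S)SAT^2/\delta)$, and note that $\ell\ge\max\{3,\,1+\log T\}$.

**Theorem 3.1.** *Run TFW-UCRL2 with any $Q>0$ on an instance satisfying Assumption 2.1. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$\begin{aligned}\mathrm{Reg}(T)\le{}&2\Big[\sqrt{L_0Q}+\frac{\sqrt{L_0}\,\bar LD}{\sqrt{KQ}}\Big]\frac{K^{1/4}}{\sqrt T}+\frac{10\bar L(D+1)\sqrt{\Gamma SA\ell}+4}{\sqrt T}\\&+\frac{13\bar L(D+1)S^2A\ell^2+2SA}{T}.\end{aligned}$$
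*For $Q=\bar L/\sqrt K$, the first term is at most $2\bar L(D+1)/\sqrt T$.*

The first two terms are the two terms of Cheung's theorem. The third has the order that [5, Appendix C.3.6] hides in $\tilde O(\cdot)$. In that notation, $Q=\bar L/\sqrt K$ gives $\mathrm{Reg}(T)=\tilde O(\bar L(D+1)\sqrt{\Gamma SA/T})$.

The summand $4/\sqrt T$ comes from the tolerance of EVI, which does not scale with $g$. It also arises in [5, Claim C.5], and is absorbed there into the second term. This is valid whenever $\bar L$ is bounded below by a constant. Appendix A.2 shows that no bound uniform over small $\bar L$ can omit it.

## 4 Analysis of TFW-UCRL2

Call episode $m$ *valid* if $v(s,a)\in H_m^v(s,a)$ and $p(\cdot|s,a)\in H^p_m(s,a)$ for all pairs. A union bound, given in Appendix B, shows the following.

**Lemma 4.1.** *With probability at least $1-2\delta/3$, every episode is valid.*

Given $T$, let $I_1,\dots,I_M$ be the intervals into which the episodes cut $\{1,\dots,T\}$. For $t\in I_m$, put
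$$d_t=\|\theta_{t+1}-\theta_{\tau(m)}\|_2,\qquad n_t=N_m^+(s_t,a_t),\qquad \rho_t=\sqrt{\frac{2\Gamma\ell}{n_t}}+\frac{3S\ell}{n_t}.$$
Also put $\Psi_m=\sum_{t\in I_m}d_t$, $\ \beta=L_0/\sqrt K$ and $B=\bar L(D+1)$.

**Linearization.** The concave function $g$ lies below its tangent plane at $\bar V_{1:t}$, whose slope is $\theta_{t+1}$. Using this at the two points $v^*$ and $\bar V_{1:t-1}$ gives
$$\begin{aligned}t\,\mathrm{Reg}(t)-(t-1)\mathrm{Reg}(t-1)&=\big[g(v^*)-g(\bar V_{1:t})\big]+(t-1)\big[g(\bar V_{1:t-1})-g(\bar V_{1:t})\big]\\&\le\theta_{t+1}^\top\big[v^*+(t-1)\bar V_{1:t-1}-t\bar V_{1:t}\big]\\&=\theta_{t+1}^\top(v^*-V_t)\\&\le\theta_{\tau(m)}^\top(v^*-V_t)+\sqrt K\,d_t.\end{aligned}\tag{3}$$
The first term on the right is the shortfall in the scalar reward for which episode $m$ has planned.

**Proposition 4.2.** *For each valid episode $m$ there is a function $h_m:\mathcal S\to[0,\bar LD]$, determined at the start of the episode, such that for all $t\in I_m$,*
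$$\theta_{\tau(m)}^\top\big[v^*-v(s_t,a_t)\big]\le p(\cdot|s_t,a_t)^\top h_m-h_m(s_t)+2B\rho_t+\frac1{\sqrt{\tau(m)}}.$$

*Proof.* Write $\theta=\theta_{\tau(m)}$, and let EVI stop at index $i$. Set $h=h_m=u_i-\min u_i$ and $\phi=\max(u_{i+1}-u_i)$. The operator $\mathcal L$ is monotone and commutes with adding constants. In particular $\mathcal Lh-h=u_{i+1}-u_i\le\phi$. By validity, for every pair,
$$\tilde r(s,a)+p(\cdot|s,a)^\top h-h(s)\le\phi. \tag{4}$$

First, average (4) under $x^*$. The terms in $h$ cancel by (2), and validity gives $\tilde r(s,a)\ge\theta^\top v(s,a)$. Hence $\theta^\top v^*\le\phi$.

Second, apply $\mathcal L$ a total of $i$ times to $u_1\le u_0+\max\tilde r$. This gives $\phi\le\max\tilde r$. Any two values of $\tilde r$ differ by at most $\|\theta\|_1\le\bar L$. So (4) says that, in the true MDP, every action raises $h$ by at most $\bar L$ in expectation. Travel from a zero of $h$ to a maximizer of $h$ in expected time at most $D$. Optional stopping yields $\max h\le\bar LD$.

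Finally, by the stopping rule of EVI and the choice of $a_t$, there are $w\in H^v_m(s_t,a_t)$ and $q\in H^p_m(s_t,a_t)$ with
$$\theta^\top v^*-\frac1{\sqrt{\tau(m)}}\le\phi-\frac1{\sqrt{\tau(m)}}\le(\mathcal Lh-h)(s_t)=\theta^\top w+q^\top h-h(s_t).$$
Each radius of $H^v_m(s_t,a_t)$ is at most $\rho_t$. The radii of $H^p_m(s_t,a_t)$ sum to at most $\rho_t$, because $\hat p_m$ has at most $\Gamma$ nonzero entries and so $\sum_{s'}\sqrt{\hat p_m(s')}\le\sqrt\Gamma$. Thus $\|w-v(s_t,a_t)\|_\infty\le2\rho_t$ and $\|q-p(\cdot|s_t,a_t)\|_1\le2\rho_t$. Replacing $w$ and $q$ by the true values costs at most $2\bar L\rho_t+2\bar LD\rho_t=2B\rho_t$. $\square$

**Summing over time.** For $t$ in a valid episode $m$, define
$$X_t=\theta_{\tau(m)}^\top\big[v(s_t,a_t)-V_t\big]+p(\cdot|s_t,a_t)^\top h_m-h_m(s_{t+1}),$$
and set $X_t=0$ in other episodes. The episode containing $t$, its validity, $h_m$ and $a_t$ are all determined before $(V_t,s_{t+1})$ is drawn. So $(X_t)$ is a martingale difference sequence with $|X_t|\le B$. For any such sequence, the Azuma-Hoeffding inequality [9] gives
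$$\Pr\Big[\sum_{t\le T}X_t>B\sqrt{2T\ell}\Big]\le e^{-\ell}\le\frac{\delta}{24T^2}.$$
These probabilities sum over $T$ to less than $\delta/3$. Hence, with probability at least $1-\delta$, all episodes are valid and none of these deviations occurs. We work on this event from now on.

By (3) and Proposition 4.2, for $t\in I_m$,
$$t\,\mathrm{Reg}(t)-(t-1)\mathrm{Reg}(t-1)\le\sqrt K\,d_t+h_m(s_{t+1})-h_m(s_t)+X_t+2B\rho_t+\frac1{\sqrt{\tau(m)}}.$$
The left side telescopes over the horizon, and $h_m$ telescopes over $I_m$. Therefore
$$T\,\mathrm{Reg}(T)\le\sqrt K\sum_m\Psi_m+\bar LDM+B\sqrt{2T\ell}+2B\sum_{t}\rho_t+\sum_m\frac{|I_m|}{\sqrt{\tau(m)}}. \tag{5}$$
The rest of the proof is deterministic.

**The count test.** Throughout episode $m$, the total number of visits to a pair stays at most $N_m+N_m^+$. So if time $t$ is the $j$-th visit to its pair, then $n_t\ge j/2$. Summing over $j$ and over pairs, with Cauchy-Schwarz for the second sum, gives
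$$\sum_{t}\frac1{n_t}\le2SA\ell,\qquad\sum_{t}\frac1{\sqrt{n_t}}\le2\sqrt{2SAT}. \tag{6}$$
Consequently,
$$\sum_t\rho_t\le4\sqrt{\Gamma SAT\ell}+6S^2A\ell^2. \tag{7}$$
An episode ended by the count test contributes at least $1$ to the first sum in (6). So at most $2SA\ell$ of the first $M-1$ episodes end this way.

Adding the bound $N_m+N_m^+\le 2N_m+1$ over all pairs shows that $t\le2\tau(m)+SA$ for $t\in I_m$. Thus $\tau(m)\ge t/4$ once $t\ge2SA$, and
$$\sum_m\frac{|I_m|}{\sqrt{\tau(m)}}\le2SA+4\sqrt T. \tag{8}$$

**The drift test.** The key inequality mentions neither $Q$ nor the tests.

**Lemma 4.3.** *For every sequence of outcomes and every partition of $\{1,\dots,T\}$ into intervals $I_m$ with first elements $\tau(m)$,*
$$\sum_m\sqrt{\Psi_m}\le2\sqrt{\beta T}.$$

*Proof.* Let $t\in I_m$ and $\tau=\tau(m)$. We have $\bar V_{1:t}-\bar V_{1:\tau-1}=\frac1t\sum_{i=\tau}^t(V_i-\bar V_{1:\tau-1})$, and each summand has norm at most $\sqrt K$. By (1),
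$$d_t\le\beta\sum_{i=\tau}^t\frac1t. \tag{9}$$
Since $1/t\le1/\sqrt{it}$ for $i\le t$,
$$\Psi_m\le\beta\sum_{i,t\in I_m}\frac1{\sqrt{it}}=\beta\Big(\sum_{t\in I_m}\frac1{\sqrt t}\Big)^2.$$
Take square roots, add over $m$, and use $\sum_{t\le T}1/\sqrt t\le2\sqrt T$. $\square$

The lemma bounds the number of switches. An episode ended by the drift test has $\sqrt{\Psi_m}>\sqrt Q$, so there are at most $2\sqrt{\beta T/Q}$ of them. Adding the last episode and those ended by the count test,
$$M\le2\sqrt{\beta T/Q}+1+2SA\ell. \tag{10}$$

The lemma also bounds the total drift. Let $e=\max I_m$. The drift test was passed at time $e$, so $\Psi_m-d_e\le\min\{Q,\Psi_m\}\le\sqrt{Q\Psi_m}$. By (9), $d_e\le\beta\sum_{t\in I_m}1/t$. Summing over $m$,
$$\sum_m\Psi_m\le2\sqrt{\beta QT}+\beta\ell. \tag{11}$$

*Proof of Theorem 3.1.* Substituting (7), (8), (10) and (11) into (5) gives
$$\begin{aligned}T\,\mathrm{Reg}(T)\le{}&2\sqrt{K\beta QT}+2\bar LD\sqrt{\beta T/Q}+(8+\sqrt2)B\sqrt{\Gamma SAT\ell}+4\sqrt T\\&+12BS^2A\ell^2+2SA+\big[L_0\ell+\bar LD(1+2SA\ell)\big].\end{aligned}$$
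The bracket is at most $3BSA\ell\le BS^2A\ell^2$. Insert $\beta=L_0/\sqrt K$ and divide by $T$. For $Q=\bar L/\sqrt K$, the first term of the theorem equals $2\sqrt{L_0\bar L}\,(D+1)/\sqrt T$, and $L_0\le\bar L$. $\square$

## A Supplementary Details on TFW-UCRL2

### A.1 EVI Stops

This fact is needed only for the algorithm to be well defined, and [5] quotes it from [10]. As in [10], we use that optimistic transitions put mass on a best state. We show that $\mathcal L$ contracts the span.

Let $\eta\in(0,1)$ be smaller than every radius of $H^p_m$. Fix $u$ and a state $s^\circ$ that maximizes $u$. Among the maximizers of $q^\top u$ over the nonempty polytope $H^p_m(s,a)$, choose one with the largest $q(s^\circ)$. We claim that $q(s^\circ)\ge\eta$. If not, then $q(s^\circ)$ is below its upper limit. Every other coordinate must then equal its lower limit $\max\{0,\hat p_m(s')-\mathrm{rad}\}$, since otherwise mass could be moved to $s^\circ$. These lower limits sum to at most $1-\eta$, a contradiction.

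Now fix vectors $u,z$. The map $y\mapsto\mathcal L(u+yz)$ is continuous and piecewise affine on $[0,1]$. Away from its breakpoints its derivative is $Pz$, where the rows of $P$ are any maximizing transition vectors. By the claim, we may choose the stochastic matrix $P$ to have a column with all entries at least $\eta$. Then $\mathrm{sp}(Pz)\le(1-\eta)\,\mathrm{sp}(z)$. Integrating over $y$ gives $\mathrm{sp}(\mathcal L(u+z)-\mathcal Lu)\le(1-\eta)\,\mathrm{sp}(z)$. Hence $\mathrm{sp}(u_{i+1}-u_i)\to0$. $\square$

### A.2 The Tolerance Term Is Necessary

This example is not used in the proof. Fix $T$, and take $K=1$, $L_0=0$ and $L_1=\bar L=1/\sqrt T$. In the starting state, *stay* has outcome $1/3$, and *go* has outcome $0$ and leads to a second state. The only action there returns to the start with outcome $1$. Thus $g(v^*)=\bar L/2$.

Up to time $T$, EVI stops at $i=0$, since $\mathrm{sp}(u_1)\le\bar L\le1/\sqrt{\tau(m)}$. The policy therefore maximizes $\tilde r$. It can choose *go* only if $3\ell/N_m^+\ge1/3$ for that action, so *go* is played at most $18\ell$ times. It follows that $\mathrm{Reg}(T)\ge(1/6-6\ell/T)/\sqrt T$. Apart from $4/\sqrt T$, all terms in Theorem 3.1 are $O(\ell^2/T)$ on this instance.

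## B Proof of Lemma 4.1

Let $\hat\mu$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, and let $\mathrm{kl}$ denote the Bernoulli relative entropy. Hoeffding's Theorem 1 [9], applied to both tails, gives $\Pr[n\,\mathrm{kl}(\hat\mu,\mu)>\lambda]\le2e^{-\lambda}$ for $\lambda>0$. With $\xi=|\hat\mu-\mu|$, we have the standard bound
$$\mathrm{kl}(\hat\mu,\mu)=\int_{\hat\mu}^{\mu}\frac{y-\hat\mu}{y(1-y)}\,dy\ge\frac{\xi^2}{2(\hat\mu+\xi)}\qquad(\xi>0).$$
So with probability at least $1-2e^{-\lambda}$ we have $\xi^2\le2(\hat\mu+\xi)\lambda/n$, and therefore
$$\xi\le\sqrt{2\hat\mu\lambda/n}+2\lambda/n\le\mathrm{rad}(\hat\mu,n,\lambda).$$

Realize the process by drawing in advance, for each pair, an i.i.d. sequence of (outcome, next state) samples, with the $j$-th visit using the $j$-th sample. Apply the bound above to the first $n$ samples of each pair, for every $n\ge1$. Use $\lambda=\lambda_K(n)$ for each of the $K$ outcome coordinates, and $\lambda=\lambda_S(n)$ for each of the $S$ next-state indicators. The total failure probability is at most
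$$\sum_{n\ge1}SA\Big(2Ke^{-\lambda_K(n)}+2Se^{-\lambda_S(n)}\Big)=\sum_{n\ge1}\frac{\delta}{3n^2}<\frac{2\delta}3.$$
Since $N_m(s,a)\le\tau(m)$, the algorithm's radii for a visited pair are at least the ones just used. For an unvisited pair the radii exceed $1$, so the regions are the whole cube and the whole simplex. $\square$
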